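# Learning a Nonseparable Response Function from One Holdout Group Using Imperfect Instruments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Confounded observational data that contain an imperfect instrument can cut the variance of an experimental estimate of a linear effect by up to one half (Gui, 2024). I study an unknown, nonseparable response function, assuming that the rank dependence between the treatment and the confounder is stable across values of the instrument. For a scalar treatment, the observational data identify the response function unless the model contains a linear model up to monotone changes of scale. Under an observable condition, the identified set is exactly a point or an explicit one-parameter family, and two experimental medians select the truth. For $p$ treatments and a response of smoothness $\alpha$, a single holdout group of size $n_E$ and $n_O\ge n_E$ observational units give mean squared error of order $n_E^{-1}+n_O^{-2\alpha/(2\alpha+p)}$. No experimental design achieves a better rate. The experiment needed for accuracy $\delta$ therefore shrinks from $\delta^{-2-p/\alpha}$ units to $\delta^{-2}$.

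## 1 Introduction

A firm that sets prices, bids or advertising budgets by algorithm needs to know how each type of customer would respond at each level of these variables. Learning this by experiment is expensive. With $p$ continuous treatments and a response of smoothness $\alpha$, accuracy $\delta$ requires at least of order $\delta^{-2-p/\alpha}$ randomized customers. The firm's logs are often large enough, but the treatments in them are confounded.

Gui (2024) showed that the logs are still useful if they contain an *imperfect instrument*: a covariate that moves the treatment but may also affect the outcome or correlate with the confounder. In his linear model, the experiment measures the bias of the instrumental variable estimate, and the corrected estimate reduces variance by up to 50%. He leaves open the size of the gain in nonlinear models, and treats nonseparable errors only in a jointly normal probit.

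This paper determines what an imperfect instrument reveals, and what remains for the experiment to measure, when no equation has a known functional form. The instrument may change the distribution of the confounder in any smooth way. The main restriction is that the copula of the treatment and the confounder does not vary with the instrument. There are three results.

First, for a scalar treatment, identification from the logs can fail only if the model contains a linear model in disguise (Theorem 1). Call the instrument *visibly imperfect* if there is no response curve along which it appears valid. In that case the identified set is a point or a one-parameter family. The parameter is the linear bias that Gui corrects, measured on transformed scales.

Second, very simple experiments resolve what is left (Theorem 2). With a visibly imperfect instrument, the two medians of any A/B test suffice, even if the test is run on a different population. In general, one holdout group suffices.

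Third, the gain is in the rate of convergence (Theorem 3). The cost of learning an unknown function falls entirely on the observational sample, and the experiment enters at the parametric rate. Matching lower bounds show that a holdout is rate-optimal among all designs, and that this gain disappears without the copula restriction.

**Table 1: Experimental requirements**

| Goal | Conditions | Experiment needed |
|---|---|---|
| Identification | $p=1$, no linear model in disguise | None |
| Identification | $p=1$, visibly imperfect instrument | Two medians |
| Identification | Any $p$ | One holdout group |
| Accuracy $\delta$ | Large logs | Of order $\delta^{-2}$ holdout units |
| Accuracy $\delta$ | No logs | At least of order $\delta^{-2-p/\alpha}$ units |

Section 2 discusses earlier work and Section 3 states the model. Sections 4, 5 and 6 cover identification, estimation and the efficiency gain. Section 7 concludes. Longer proofs are in the Appendix.

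## 2 Literature Review

One strand of work combines experiments with confounded data. Rosenman et al. (2023) shrink experimental estimates toward observational ones, and Chen, Zhang and Ye (2021) show that borrowing helps little when the bias is large and unrestricted. Athey, Chetty and Imbens (2020) use a short-term outcome to correct for selection. Kallus, Puli and Shalit (2018) assume a parametric bias function, and Li (2024) derives efficiency bounds under restrictions of that kind. In Theorem 1 the low dimension of the bias is a conclusion, obtained with no parametric form for any equation.

A second strand studies invalid instruments. Conley, Hansen and Rossi (2012) and Nevo and Rosen (2012) restrict the size or sign of the violation. Rigobon (2003) and Klein and Vella (2010) identify linear effects through heteroskedasticity, and Tian and Zhi (2026) use distributional shifts. The heteroskedasticity approach fails when the scales of the two errors move in proportion. Theorem 1 shows that, up to monotone transformations, this is the only obstruction even when every equation is unknown and nonseparable.

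The closest identification results concern nonseparable triangular models. Imbens and Newey (2009), Torgovitsky (2015) and D'Haultfœuille and Février (2015) assume a valid instrument. From them I take rank matching, and from the last paper the idea of studying the group it generates. D'Haultfœuille, Hoderlein and Sasaki (2023, 2024) allow certain direct effects by using points where the instrument leaves the treatment unchanged. No such points are needed here. Chernozhukov et al. (2024) restrict the copula but keep a valid instrument.

Three tools are borrowed. The curvature in the proof of Theorem 1 is that of a planar three-web (Blaschke and Bol, 1938), and the fact that a curved web has few symmetries goes back to Cartan (1908); I prove the version needed. The estimator composes quantile maps in the manner of Athey and Imbens (2006). It then averages over the instrument, as in marginal integration (Newey, 1994; Linton and Nielsen, 1995).

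## 3 Setup

Each unit has an outcome $Y\in\mathbb R$, a treatment $X\in\mathbb R^p$ and covariates $Z$. The covariates have a positive density on a connected open set $\mathcal Z\subset\mathbb R^d$. Outcomes follow

$$Y=g(X,U),\qquad U=b(Z,\varepsilon).$$

In the observational data,

$$X=h(Z,V)=\big(h^1(Z,V^1),\dots,h^p(Z,V^p)\big).$$

Superscripts denote coordinates. The functions $g,b,h$ and the distribution of $(V,\varepsilon)$ are unknown, and together they form a *structure*. The target is the response function $g$. Dependence between $V$ and $\varepsilon$ creates confounding, and the presence of $Z$ in $b$ makes the instrument imperfect.

### 3.1 Assumptions

Throughout, smooth means $C^\infty$.

**Assumption 1 (Monotonicity).** *The function $g$ is continuous, each $g(x,\cdot)$ is an increasing bijection of $\mathbb R$, and $g(0,u)=u$. The functions $b,h^1,\dots,h^p$ are smooth and are increasing diffeomorphisms of $\mathbb R$ in their last argument.*

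The normalization makes $U$ the outcome at the baseline treatment $0$. Thus $g(x,u)$ is the outcome under $x$ of a unit whose baseline outcome is $u$.

**Assumption 2 (Stable Dependence).** *$(V,\varepsilon)$ is independent of $Z$. Both $(V,\varepsilon)$ and $V$ have positive continuous densities.*

The distributions of $X$ and of $U$ may both change with $Z$, but their copula, which is unknown, may not. Gui's linear model has $g=\beta_1x+u$, $b=b_2z+\varepsilon$ and $h=\gamma z+v$. Assumption 2 holds in his simulation design, although his linear variance formula does not need it.

**Assumption 3 (Relevance).** *For every $x$ there is $(z,v)$ such that $h(z,v)=x$ and $\partial_zh(z,v)$ has rank $p$.*

For $p=1$, this says that $P(X\le x\mid Z=z)$ is not constant in $z$ for any $x$.

**Assumption 4 (Same Population).** *Experimental units are drawn from the observational distribution of $(Z,U)$, and their treatment is independent of $U$ given $Z$.*

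The *identified set* $\mathcal I$ consists of the response functions of all structures that satisfy Assumptions 1 and 2 and generate the observational distribution of $(Y,X,Z)$. Knowing $g$ identifies the distribution of every potential outcome, because $U$ can then be recovered from $(Y,X)$.

## 4 Identification

### 4.1 Intuition

Suppose first that $Y=g_0(X)+\nu(Z)+\varepsilon$ and $X=Z+V$. Then

$$E[Y\mid Z=z,V=v]=g_0(z+v)+\nu(z)+E[\varepsilon\mid V=v].$$

The cross derivative in $(z,v)$ equals $g_0''(z+v)$, whatever the direct effect $\nu$ is. Only a linear term is lost, because $cx=cz+cv$ can be absorbed by the other two terms. This is the familiar age–period–cohort ambiguity (Holford, 1983).

In a nonseparable model no derivative isolates $g$. I instead compare units that have the same ranks at different values of $Z$. In the observational data, let

$$r^\ell(x,z)=P(X^\ell\le x^\ell\mid Z=z),\qquad F(y\mid x,z)=P(Y\le y\mid X=x,Z=z).$$

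Put $R_z(x,y)=(r(x,z),F(y\mid x,z))$, and define the *transport maps* $\Lambda_{z,z'}=R_{z'}^{-1}\circ R_z$. Write $h_z=h(z,\cdot)$ and $b_z=b(z,\cdot)$.

**Lemma 1.** *Under Assumptions 1 and 2, the observational distribution determines the transport maps, and*

$$\Lambda_{z,z'}\big(x,g(x,u)\big)=\big(Sx,\,g(Sx,Tu)\big),\qquad S=h_{z'}\circ h_z^{-1},\quad T=b_{z'}\circ b_z^{-1}.$$

**Proof.** At $x=h(z,v)$ and $y=g(x,b(z,e))$, we have $r^\ell(x,z)=P(V^\ell\le v^\ell)$ and $F(y\mid x,z)=P(\varepsilon\le e\mid V=v)$. These values do not depend on $z$, and they are in bijection with $(v,e)$. This gives the formula. They are also continuous, by Scheffé's lemma. Since $(X,Z)$ has full support, the continuous versions of $r$ and $F$ are unique. ∎

Write $M_{z,z'}(x,u)=(Sx,Tu)$, and let $\mathcal M$ be the group generated by these maps. Every element of $\mathcal M$ has the product form $(S,T)$. The *orbit* of a point is the set of its images under $\mathcal M$.

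If $Z$ is a valid instrument, every $T$ is the identity, so transport maps never move a point off its response curve. I call $Z$ **visibly imperfect** if any point $(x,y)$ can be carried to any other by finitely many transport maps. This is a property of the observational distribution. By Lemma 1 it means that $\mathcal M$ has a single orbit.

Now take any $\tilde g\in\mathcal I$, and define $\Gamma$ by $\tilde g(x,\Gamma(x,u))=g(x,u)$.

**Lemma 2.** *Under Assumptions 1–3, $\Gamma$ is smooth and $\partial_u\Gamma>0$. The slope $K=-\partial_x\Gamma/\partial_u\Gamma$ determines $\tilde g$, and $K\equiv0$ if and only if $\tilde g=g$. For every $(S,T)\in\mathcal M$,*

$$K(Sx,Tu)\,DS(x)=T'(u)\,K(x,u). \tag{1}$$

The row vector $K$ measures the error in the marginal effects implied by $\tilde g$. Equation (1) carries this error along orbits. With a visibly imperfect instrument, the $p$ numbers $K(0,0)$ therefore determine the whole of $\tilde g$.

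**Lemma 3.** *Let $p=1$, and let Assumptions 1–3 hold. Every orbit is either open or the graph of a smooth function on $\mathbb R$. Consequently, $Z$ is visibly imperfect if and only if no graph of a continuous function of $x$ is preserved by all transport maps.*

Lemmas 2 and 3 are proved in Appendices A.1 and A.2. For an example, let $X=\gamma^\top Z+V$ with $\gamma\neq0$, and let $U=\nu(Z)+\varepsilon$. A preserved graph $u=\xi(x)$ satisfies

$$\xi\big(x+\gamma^\top(z'-z)\big)-\xi(x)=\nu(z')-\nu(z),$$

which forces $\xi$ to be affine. So $Z$ is visibly imperfect unless $\nu$ is an affine function of $\gamma^\top z$.

### 4.2 What the Observational Data Reveal

Let $p=1$, and let $I$ be a nonempty open interval. Call the structure **linearizable on $I$** if there are a smooth $\phi:\mathbb R\to\mathbb R$ with $\phi'>0$ and $\phi(0)=0$, and an increasing diffeomorphism $\chi:I\to\mathbb R$, with the following property. Every $M_{z,z'}=(S,T)$ satisfies $T(I)=I$ and

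$$\phi\circ S=\sigma\phi+\mu,\qquad \chi\circ T=\sigma\chi+\nu \tag{2}$$

for constants $\sigma>0$, $\mu$ and $\nu$ that depend on $(z,z')$.

When $I=\mathbb R$, fix $z_0$ and put $V^*=\phi(h(z_0,V))$ and $\varepsilon^*=\chi(b(z_0,\varepsilon))$. Then (2) reads

$$\phi(X)=\mu(Z)+\sigma(Z)V^*,\qquad \chi(U)=\nu(Z)+\sigma(Z)\varepsilon^*. \tag{3}$$

On suitable scales, the instrument shifts the treatment and the confounder and multiplies both by the same factor.

**Theorem 1.** *Let $p=1$, and let Assumptions 1–3 hold.*

*(a) If the structure is not linearizable on any interval, then $\mathcal I=\{g\}$.*

*(b) If it is linearizable on $\mathbb R$, then $\mathcal I$ contains*

$$g_c(x,u)=g\Big(x,\ \chi^{-1}\big(\chi(u)+c\,\phi(x)\big)\Big)\qquad\text{for every }c\in\mathbb R.$$

*(c) Suppose $Z$ is visibly imperfect. If the structure is linearizable on $\mathbb R$, then $\mathcal I=\{g_c:c\in\mathbb R\}$. Otherwise $\mathcal I=\{g\}$.*

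The proof is in Appendix A.3. In the linear model, $g_c=(\beta_1+c)x+u$, and Gui's imperfect instrumental variable estimand corresponds to $c=b_2/\gamma$.

Part (a) can be applied by looking at the first stage alone. If no monotone transformation makes the distributions of $X$ given $Z$ a location–scale family, then $g$ is identified, however large the violation of exclusion.

The visibility condition in (c) cannot be dropped. If $X=Z+V$ and $U=\varepsilon$, then (2) holds for every $\chi$, so by (b) the identified set is infinite-dimensional.

### 4.3 What the Experiment Must Add

**Theorem 2.** *Let Assumptions 1–3 hold.*

*(a) Let $p=1$ and let $Z$ be visibly imperfect. Randomize two treatments $x_0\ne x_1$, independently of $U$, in any population with response function $g$. The two median outcomes and the observational distribution identify $g$.*

*(b) For any $p$, under Assumption 4, the distribution of $(Y,Z)$ in a holdout group with $X=0$ and the observational distribution identify $g$.*

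**Proof.** (a) By Theorem 1(c), only the case $\mathcal I=\{g_c\}$ needs an argument. The (lower) medians are $g(x_j,u^*)$, where $u^*$ is the median of $U$ in the experiment. They can be generated by $g_c$ only if some $t$ satisfies $\chi(t)+c\phi(x_j)=\chi(u^*)$ for both $j=0$ and $j=1$. This forces $c=0$.

(b) The holdout identifies $H(u\mid z)=P(U\le u\mid Z=z)$. It therefore identifies

$$b_{z'}\circ b_z^{-1}=H(\cdot\mid z')^{-1}\circ H(\cdot\mid z).$$

So for every composition $\Lambda$ of transport maps, the corresponding $(S,T)$ is known. Lemma 1 gives $\Lambda(0,u)=(S0,g(S0,Tu))$. The point $S0$ ranges over all of $\mathbb R^p$ (Appendix A.1), so $g$ is known everywhere. ∎

Part (a) needs neither covariates in the experiment nor Assumption 4. Part (b) needs no variation of the treatment within the experiment.

## 5 Estimation Strategy

I now turn the holdout argument into an estimator. There are $n_O$ observational units and $n_E$ holdout units, all independent. Let $\mathcal Z=(0,1)^p$. The target is $g(x,u)$ for $x\in[0,1]^p$ and $|u|\le1$.

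Fix an integer $m$ and put $x_j=jx/m$. For each $z\in\mathcal Z_0=[1/3,2/3]^p$, consider the following equations for $j=1,\dots,m$:

$$
\begin{aligned}
r(x_j,z_j)&=r(x_{j-1},z),\\
H(u_{j-1}\mid z)&=H(u_j\mid z_j), &&u_m=u,\\
F(y_j\mid x_j,z_j)&=F(y_{j-1}\mid x_{j-1},z), &&y_0=u_0.
\end{aligned}\tag{4}
$$

They are solved one at a time: first for the $z_j$, then for the $u_j$ backward, then for the $y_j$ forward. The first line finds an instrument value that moves the treatment by one step. The second uses the holdout to measure how that change of instrument moves the confounder. The third follows the outcome.

**Lemma 4.** *Under Assumptions 1 and 2, any solution of (4) has $y_m=g(x,u)$.*

**Proof.** The first two lines say that $M_{z,z_j}(x_{j-1},u_{j-1})=(x_j,u_j)$. The first and third say that $\Lambda_{z,z_j}(x_{j-1},y_{j-1})=(x_j,y_j)$. Since $y_0=g(0,u_0)$, Lemma 1 gives $y_j=g(x_j,u_j)$ by induction. ∎

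Set

$$s=p+2,\qquad \delta=\max\big(n_E^{-1/2},\,n_O^{-\alpha/(2\alpha+p)}\big),\qquad a=\delta^{1/s},\qquad w=\delta^{1/\alpha}.$$

Let $\kappa$ be a smooth kernel supported on $[-1,1]$, with integral one and vanishing moments of orders $1$ to $\max(s,\lceil\alpha\rceil)$. Write $\bar\kappa(t)=\int_{-\infty}^t\kappa$, and let $\kappa_a,\kappa_w$ be the product kernels on $\mathbb R^p$ with bandwidths $a,w$. The estimator has three steps.

1. From the observational sample, compute
$$\widehat F(y\mid x,z)=\frac{\sum_i\bar\kappa\big((y-Y_i)/a\big)\,\kappa_a(z-Z_i)\,\kappa_w(x-X_i)}{\sum_i\kappa_a(z-Z_i)\,\kappa_w(x-X_i)}.$$
Compute $\widehat H$ by the same formula on the holdout sample, without $\kappa_w$. Compute $\widehat r^{\,\ell}$ as the $\kappa_a$-weighted observational average of $1\{X_i^\ell\le x^\ell\}$.

2. For each $z\in\mathcal Z_0$, solve the estimated version of (4) in the stated order. In each equation, take a measurable minimizer of the distance between the two sides, over $z_j\in[1/12,11/12]^p$ or over $|u_j|,|y_j|\le\rho+1$. The constant $\rho$ is defined below. If a denominator vanishes on this region, set $\widehat y_m(z)=0$.

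3. Average over the instrument:
$$\widehat g(x,u)=3^p\int_{\mathcal Z_0}\widehat y_m(z)\,dz.$$

Each $\widehat y_m(z)$ converges slowly, because it uses only units near a few values of $Z$. All of them estimate the same number, however, so the average uses a fixed fraction of the holdout group for every target $x$.

## 6 Efficiency Gain

Fix $\alpha>0$, $m\ge6$, $\rho\ge2$ and a sufficiently large $L$. Let $f(z)$ and $f(x,z)$ be the observational densities of $Z$ and $(X,Z)$. Let $\mathcal P$ be the class of structures that satisfy Assumptions 1–4 and the following conditions for $x\in[-1,2]^p$, $z,z'\in(0,1)^p$ and $|y|,|u|\le\rho+2$.

* **(R1)** The functions $f(z)$, $f(x,z)$, $\partial_uH$ and $\partial_yF$ are at least $1/L$. Also $|r(x,z)-r(x,z')|\ge|z-z'|/L$.
* **(R2)** The functions $f(z),f(x,z),r,H,F$ and their derivatives in $(y,u,z)$ up to order $s$ are bounded by $L$. As functions of $x$, both $f(x,z)$ and $F$ have Hölder norm of order $\alpha$ at most $L$.
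* **(R3)** For every target and every $z\in\mathcal Z_0$, system (4) has a solution with $z_j\in[1/6,5/6]^p$ and $|u_j|,|y_j|\le\rho$.

Condition (R3) asks the instrument to move the treatment only by steps of size $1/m$, so large support is not required. The instrument need not be visibly imperfect. Define the risk

$$\mathcal R(\widehat g)=\sup_{\mathcal P}\ \sup_{x\in[0,1]^p,\ |u|\le1}E\big[(\widehat g(x,u)-g(x,u))^2\big].$$

A *design* assigns each experimental unit a treatment in $[0,1]^p$. The assignment may be random, and may depend on the unit's covariates, the observational sample and earlier experimental data.

**Theorem 3.** *There are constants $0<c_0<C_0<\infty$, independent of the sample sizes, such that the following hold.*

*(a) With the holdout design, the estimator of Section 5 satisfies*

$$\mathcal R(\widehat g)\le C_0\big(n_E^{-1}+n_O^{-2\alpha/(2\alpha+p)}\big).$$

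*(b) If $n_O\ge n_E$, every design and every estimator have risk at least*

$$c_0\big(n_E^{-1}+n_O^{-2\alpha/(2\alpha+p)}\big).$$

*(c) If $n_O=0$, every design and every estimator have risk at least $c_0\,n_E^{-2\alpha/(2\alpha+p)}$. The same bound holds for every $n_O$ if Assumption 2 is removed from the definition of $\mathcal P$.*

The proof is in Appendices A.4 and A.5. With large logs, combining the datasets divides the worst-case mean squared error by a factor of order at least $n_E^{p/(2\alpha+p)}$. For two treatments and a Lipschitz response, the experiment needed for accuracy $\delta$ falls from $\delta^{-4}$ units to $\delta^{-2}$. Equivalently, a holdout of $n_O^{2\alpha/(2\alpha+p)}$ units, a vanishing share of traffic, gives a rate as good as randomizing all $n_O$ units.

## 7 Conclusion

Under stable dependence, an imperfect instrument reveals almost all of a nonseparable response function. For a scalar treatment and a visibly imperfect instrument, at most one number is missing. For any number of treatments, a holdout group supplies the missing information at the parametric rate.

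The results have limits. Outcomes and treatments must be continuous, which excludes individual clicks and discrete positions. Outcomes must be monotone in one unobservable, and covariates that modify $g$ itself must be conditioned on. Stable dependence is a substantive restriction, although Theorem 3(c) shows that it cannot simply be dropped. When the instrument is not visibly imperfect, Theorem 1 does not describe the whole identified set. Finally, identification from logs alone may be weak near a linearizable structure. The guarantee in Theorem 3(a) holds uniformly across such structures, which is a reason to keep a holdout group in any case.

## Appendix A Proof

### A.1 Proof of Lemma 2

Fix $x_1$, and take $(z_1,v_1)$ as in Assumption 3. The map $z\mapsto h(z,v_1)$ has a smooth right inverse $z(x)$ near $x_1$, with $z(x_1)=z_1$. The *local family* $(S_x,T_x)=M_{z_1,z(x)}$ is smooth in $x$ and satisfies $S_xx_1=x$. Hence the orbits of the maps $S$ in $\mathbb R^p$ are open. Since $\mathbb R^p$ is connected, there is only one.

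Apply Lemma 1 to both structures. A composition of transport maps corresponds to $(S,T)$ in the true structure and to $(S,\tilde T)$ in the other, and

$$\Gamma(Sx,Tu)=\tilde T\,\Gamma(x,u). \tag{5}$$

We have $\Gamma(0,u)=u$. Choosing $S0=x_1$ shows that $\Gamma(x_1,\cdot)=\tilde T\circ T^{-1}$ is an increasing diffeomorphism. The local family then gives $\Gamma(x,u)=\tilde T_x\Gamma(x_1,T_x^{-1}u)$ near $x_1$. So $\Gamma$ is smooth, with $\partial_u\Gamma>0$.

Differentiating (5) in $x$ and in $u$, and dividing, gives (1).

Finally, let $\gamma_t(x)=\Gamma(x,\cdot)^{-1}(t)$. Then

$$\tilde g(x,t)=g(x,\gamma_t(x)),\qquad \partial_x\gamma_t=K(x,\gamma_t),\qquad \gamma_t(0)=t. \tag{6}$$

Uniqueness for ordinary differential equations along rays from $0$ shows that $K$ determines $\tilde g$. In particular, $K\equiv0$ if and only if $\tilde g=g$. ∎

### A.2 Proof of Lemma 3

Divide $\mathbb R$ into consecutive compact intervals, each covered by one local family. Composing these families gives a continuous family $N_x=(S_x,T_x)\in\mathcal M$, for $x\in\mathbb R$, with $S_x0=x$ and $N_0$ the identity. Any orbit then has the form $\{(x,T_xu):x\in\mathbb R,\ u\in W\}$, where $\{0\}\times W$ is its section at $x=0$.

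Since $\mathcal Z$ is path connected, each $M\in\mathcal M$ is joined to the identity by a continuous path $M_\tau$ in $\mathcal M$: move $z'$ to $z$ in each factor. Suppose $M(0,u_0)=(0,u_1)$ with $u_0\in W$, and let $x(\tau)$ be the first coordinate of $M_\tau(0,u_0)$. Then $N_{x(\tau)}^{-1}M_\tau(0,u_0)$ is a path in $\{0\}\times W$ joining $(0,u_0)$ and $(0,u_1)$. Hence $W$ is an interval.

The elements of $\mathcal M$ that fix $x=0$ act transitively on $W$ by increasing bijections. So $W$ is open or a single point, and the orbit is open or a graph. The local families show that such a graph is smooth.

If no orbit is a graph, all orbits are open, and connectedness of the plane leaves only one. Conversely, a preserved graph rules out a single orbit. Lemma 1 transfers these statements to the coordinates $(x,y)$. ∎

### A.3 Proof of Theorem 1

For Steps 1–3, suppose that $\tilde g\in\mathcal I$ differs from $g$. Then $\Omega=\{K\ne0\}$ is open and nonempty. On $\Omega$ define the curvature

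$$\omega=\partial_x\partial_u\log|K|,$$

and let $\Omega_1=\{\omega\ne0\}\subset\Omega$. For $M=(S,T)\in\mathcal M$, equation (1) gives

$$K\circ M=K\,T'/S',\qquad \omega\circ M=\omega/(S'T').$$

Both $\Omega$ and $\Omega_1$ are therefore unions of orbits.

**Step 1: no orbit in $\Omega_1$ is open.** On $\Omega_1$ put $A=|\omega K|^{1/2}$ and $B=|\omega/K|^{1/2}$. Then $|K|=A/B$, and

$$A\circ M=A/S',\qquad B\circ M=B/T'. \tag{7}$$

Differentiating (7) shows that

$$\lambda_1=\frac{\partial_uA}{AB},\qquad \lambda_2=\frac{\partial_xB}{AB}$$

are invariant under $\mathcal M$. On an open orbit they would be constants. We would then have

$$\omega=\partial_x(\partial_u\log A)-\partial_u(\partial_x\log B)=\lambda_1\partial_xB-\lambda_2\partial_uA=\lambda_1\lambda_2AB-\lambda_2\lambda_1AB=0,$$

a contradiction.

**Step 2: if $\Omega_1\neq\emptyset$, the structure is linearizable on an interval.** By Step 1 and Lemma 3, every orbit in $\Omega_1$ is the graph of a smooth function $\xi$, and $T\xi(x)=\xi(Sx)$. Differentiating shows that $\xi'$ vanishes everywhere or nowhere, because the maps $S$ act transitively.

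For such an orbit, put $\phi(x)=\int_0^xA(t,\xi(t))\,dt$. By (7), $(\phi\circ S)'=\phi'$, so $\phi\circ S=\phi+\mu$. Some $\mu$ is nonzero, and hence $\phi(\mathbb R)=\mathbb R$.

If some orbit has $\xi'\ne0$, take $I=\xi(\mathbb R)$ and $\chi=\pm\phi\circ\xi^{-1}$, with the sign that makes $\chi$ increasing. Then $T(I)=I$ and $\chi\circ T=\chi\pm\mu$.

Otherwise all orbits in the open set $\Omega_1$ are horizontal lines. Every $T$ is then the identity on a common open interval $I$, and any increasing diffeomorphism $\chi:I\to\mathbb R$ will do. In both cases (2) holds with $\sigma=1$.

**Step 3: if $\Omega_1=\emptyset$, each component of $\Omega$ is a strip $\mathbb R\times I$, and the structure is linearizable on $I$.** Fix $(x^*,u^*)\in\Omega$. Since $\omega=0$, on every rectangle in $\Omega$ that contains this point,

$$K(x,u)\,K(x^*,u^*)=K(x,u^*)\,K(x^*,u). \tag{8}$$

Let $J\ni x^*$ and $I\ni u^*$ be the maximal open intervals on which $K(\cdot,u^*)$ and $K(x^*,\cdot)$ do not vanish.

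Take a compact interval $J_1\subset J$ containing $x^*$. Consider the set of $u\in I$ for which the closed rectangle over $J_1$ between heights $u^*$ and $u$ lies in $\Omega$. This set contains $u^*$. It is open by compactness, and closed in $I$ by (8) and continuity. It therefore equals $I$.

Thus $J\times I\subset\Omega$, and (8) holds there. By continuity, $K=0$ on the boundary of $J\times I$, so $J\times I$ is a component of $\Omega$.

Every $M\in\mathcal M$ is joined to the identity by a path, so it preserves this component. Hence $T(I)=I$ and $S(J)=J$. Transitivity gives $J=\mathbb R$.

Define $\phi$ and $\chi$ by $\phi(0)=0$, $\phi'(x)=|K(x,u^*)|$ and $\chi'(u)=K(x^*,u^*)/K(x^*,u)$. On the strip, $K=\pm\phi'/\chi'$, and (1) becomes

$$\frac{(\phi\circ S)'(x)}{\phi'(x)}=\frac{(\chi\circ T)'(u)}{\chi'(u)}.$$

One side depends only on $x$ and the other only on $u$. Both therefore equal a constant $\sigma>0$, which is (2).

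It remains to show that $\chi(I)=\mathbb R$. Any boundary line of the strip solves $du/dx=K$. By uniqueness, the solutions $\gamma_t$ in (6) with $t\in I$ stay in the strip for all $x$, and so

$$\chi(\gamma_t(x))=\chi(t)\pm\phi(x).$$

Since $\phi$ takes both signs, the interval $\chi(I)$ is closed under a positive and a negative translation. It is therefore $\mathbb R$.

Steps 2 and 3 prove (a).

**Step 4: proof of (b).** In (3), the functions $\mu,\nu,\sigma$ are smooth, as is seen by evaluating (2) at two points. Define

$$\varepsilon_c=\varepsilon^*-cV^*,\qquad b_c(z,e)=\chi^{-1}\big(\nu(z)-c\mu(z)+\sigma(z)e\big).$$

The map from $(V,\varepsilon)$ to $(V,\varepsilon_c)$ is a diffeomorphism that does not involve $Z$. So $g_c,b_c,h$ and $(V,\varepsilon_c)$ satisfy Assumptions 1 and 2.

By (3), $U_c=b_c(Z,\varepsilon_c)$ satisfies $\chi(U_c)=\chi(U)-c\phi(X)$ in the observational data. Hence $g_c(X,U_c)=g(X,U)=Y$, and $g_c\in\mathcal I$.

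**Step 5: proof of (c).** Now the plane is a single orbit. If some $\tilde g\ne g$ lies in $\mathcal I$, then $\Omega=\mathbb R^2$, and $\Omega_1=\emptyset$ by Step 1. By Step 3 the structure is linearizable on $\mathbb R$.

Conversely, suppose it is linearizable on $\mathbb R$. By (b) and (6), $g_c\in\mathcal I$ has slope $cK_1$, where $K_1=\phi'/\chi'>0$. Let $K$ be the slope of any $\tilde g\in\mathcal I$. By (1), the ratio $K/K_1$ is invariant, so it equals a constant $c$. Lemma 2 gives $\tilde g=g_c$. ∎

### A.4 Proof of Theorem 3(a)

Fix a target $(x,u)$. All constants are uniform over targets and over $\mathcal P$. Both $\widehat g$ and $g$ are bounded, so we may assume that $\delta$ is small. The tuning choices give

$$a^s=w^\alpha=\delta,\qquad n_E\ge\delta^{-2},\qquad n_Ow^p\ge\delta^{-2}. \tag{9}$$

Put $\eta=\delta a^{-p/2-1/4}$. Since $s=p+2$, we have $\eta/a\to0$ and $\eta^2/a=\delta a^{1/2}$.

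Let $\Psi$ stand for $F$, $H$ or a coordinate of $r$, with any treatment argument fixed at one of $x_0,\dots,x_m$. Write $\widehat\Psi=\widehat D/\widehat f$ as a ratio of sample averages. These estimate $D=f\Psi$ and the relevant density $f$. Derivatives below are taken in $(y,u,z)$.

**Step 1: uniform bounds.** The mean of $\widehat D$ is the convolution of $D$ with the kernels. By (R2), smoothing in $x$ changes $D$ by $O(w^\alpha)$. After this change is smoothed in the other variables, its first derivatives are $O(w^\alpha/a)$. Smoothing $D$ itself in the other variables changes it by $O(a^s)$, and changes its first derivatives by $O(a^{s-1})$. So the bias of $\widehat D$ is $O(\delta)$, and that of its derivatives is $O(\delta/a)$. The same holds for $\widehat f$.

For $\Psi=F$, each summand and its second moment are $O(a^{-p}w^{-p})$. For $H$ and $r$, they are $O(a^{-p})$. The same bounds hold for $a$ times a first derivative. By (9) and Bernstein's inequality, each of these averages deviates from its mean at a given point by more than $\eta$ with probability at most

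$$2\exp(-a^p\delta^{-2}\eta^2/C)=2\exp(-a^{-1/2}/C).$$

Their Lipschitz constants are bounded by a power of $1/a$. A union bound over a grid of polynomial size therefore gives an event $\mathcal E$, of probability $1-O(\delta^2)$, on which these deviations are $O(\eta)$ throughout the search region. Since $f\ge1/L$, on $\mathcal E$ we have, uniformly,

$$\widehat\Psi-\Psi=O(\eta),\qquad \nabla(\widehat\Psi-\Psi)=O(\eta/a),\qquad \widehat\Psi-\Psi=\frac{\widehat D-\Psi\widehat f}{f}+O(\eta^2). \tag{10}$$

**Step 2: linearization.** Work on $\mathcal E$, and go through the equations in (4) in order. Suppose that all earlier unknowns have error $O(\eta)$.

The true value of the next unknown leaves a residual $O(\eta)$ in the estimated equation, and hence so does the minimizer. By (R1) and (10), the minimizer has error $O(\eta)$. By (R3), it is interior. The Jacobian of the estimated equation in this unknown is invertible, by (R1) and (10). The first-order condition therefore forces the residual to be zero.

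So all estimated equations hold exactly, and all unknowns have error $O(\eta)$. If $t$ is a true argument of $\Psi$ in (4) and $\widehat t$ is its estimate, then

$$\widehat\Psi(\widehat t\,)-\Psi(t)=(\widehat\Psi-\Psi)(t)+\nabla\Psi(t)(\widehat t-t)+O(\eta^2/a).$$

Substitute this into (4) and solve the resulting triangular linear system. Using (10) and $\eta^2/a\le\delta$, we obtain, uniformly in $z\in\mathcal Z_0$,

$$\widehat y_m(z)-g(x,u)=\sum_kq_k(z)\,\big(\widehat D_k-\Psi_k\widehat f_k\big)\big(t_k(z)\big)+O(\delta). \tag{11}$$

The sum has a fixed number of terms. The coefficients $q_k$ are bounded and nonrandom. The arguments $t_k(z)$ are nonrandom, and the instrument coordinate $\zeta_k(z)$ of each is either $z$ or one of the $z_j(z)$.

**Step 3: averaging.** Integrate one term of (11) over $\mathcal Z_0$. The result is a sample average whose mean is $O(\delta)$, by Step 1.

The first line of (4), with (R1) and (R2), gives $|z_j(z)-z_j(z')|\ge|z-z'|/C$. Thus the set of $z$ on which $\kappa_a(\zeta_k(z)-Z_i)\ne0$ has diameter $O(a)$, and

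$$\int_{\mathcal Z_0}\big|\kappa_a(\zeta_k(z)-Z_i)\big|\,dz\le C.$$

The integrated summands are therefore bounded by $C$ for $H$ and $r$, and by $C|\kappa_w(x_j-X_i)|$ for $F$. The variances of the corresponding averages are $O(1/n_E)$, $O(1/n_O)$ and $O(1/(n_Ow^p))$. By (9), all are $O(\delta^2)$.

The integrated sum in (11) thus has second moment $O(\delta^2)$. Outside $\mathcal E$ the error is bounded, and that event has probability $O(\delta^2)$. Hence $E(\widehat g-g)^2=O(\delta^2)$. ∎

### A.5 Proof of Theorem 3(b) and 3(c)

I use the two-point bound (Tsybakov, 2009, Theorem 2.2). If two distributions of the data have Kullback–Leibler divergence at most $C$ and their targets differ by $\Delta$, then every estimator has mean squared error at least $\Delta^2e^{-C}/16$ under one of them. For any design, the chain rule writes the divergence as the observational divergence plus the expected sum of the conditional divergences of the experimental outcomes.

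In the baseline structure $P_0$, the covariate $Z$ is uniform, $(V,\varepsilon)$ is standard normal and independent of $Z$, and

$$X=Z+V,\qquad U=\varepsilon,\qquad g(x,u)=u.$$

All alternatives below keep this first stage, so $z_j=z+x/m\in[1/6,5/6]^p$. Their conditional distributions are Gaussian, or Gaussian mixtures with bounded means. Conditions (R1) and (R2) then hold for large $L$, uniformly in the sample sizes.

**The term $n_E^{-1}$.** Let $c=n_E^{-1/2}$. Define $P_1$ by

$$g(x,u)=u+cx^1,\qquad U=-cZ^1+(\varepsilon-cV^1).$$

Here $u_{j-1}=u_j+cx^1/m$ and $y_j=u_0$, so (R3) holds and $P_1\in\mathcal P$. The observational distribution is that of $P_0$.

An experimental outcome at $(x,z)$ is $N(c(x^1-z^1),1+c^2)$ instead of $N(0,1)$. The total divergence is $O(n_Ec^2)=O(1)$. The targets at $x^1=1$ differ by $c$, so the risk is at least a constant times $n_E^{-1}$.

**The nonparametric term.** Let $\tau=1/\lceil(n_E+n_O)^{1/(2\alpha+p)}\rceil$, and divide $[0,1]^p$ into cubes of side $\tau$. Under $P_0$, the interior of some cube receives at most $n_E\tau^p$ experimental units in expectation. Let $x^*$ be its center.

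Fix a smooth $\psi$ supported in $(-1/2,1/2)^p$, with $0\le\psi\le1=\psi(0)$, and put

$$\theta(x)=m^{-1}\tau^\alpha\,\psi\big((x-x^*)/\tau\big).$$

Then $\theta(0)=0$, and the Hölder norm of $\theta$ of order $\alpha$ is bounded uniformly in $\tau$.

Define $P_2$ by $g(x,u)=u+\theta(x)$ and $U=\varepsilon$. Here $u_j=u$ and $y_j=u+\theta(x_j)$, so $P_2\in\mathcal P$. The divergence from $P_0$ is $O((n_E+n_O)\tau^{2\alpha+p})=O(1)$. The targets at $x^*$ differ by $\tau^\alpha/m$, so the risk is at least a constant times $(n_E+n_O)^{-2\alpha/(2\alpha+p)}$.

Together with the previous bound, this proves (b). Taking $n_O=0$ proves the first claim of (c).

**Without stable dependence.** Construct $\theta$ in the same way, with $\tau=1/\lceil n_E^{1/(2\alpha+p)}\rceil$. Define $P_3$ by

$$g(x,u)=u+\theta(x),\qquad U=\varepsilon-\theta(Z+V).$$

This is allowed once Assumption 2 is removed, by treating $U$ itself as the structural error. The observational distribution is again that of $P_0$.

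Let $\Phi$ be the standard normal distribution function. Then $\Phi(u)\le H(u\mid z)\le\Phi(u+1/m)$. Hence $|u_{j-1}-u_j|\le1/m$ and $y_j=u_0$, so (R3) holds.

By convexity, the divergence for an experimental outcome at $(x,z)$ is at most

$$\tfrac12E\big[(\theta(x)-\theta(z+V))^2\big]\le\theta(x)^2+C\tau^{2\alpha+p}.$$

The total divergence is $O(n_E\tau^{2\alpha+p})=O(1)$, whatever $n_O$ is. The targets at $x^*$ differ by $\tau^\alpha/m$. This proves the second claim of (c). ∎
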